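# Ergodic Convergence of Proximal Iterations with Arbitrary Nonnegative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration in which a resolvent of a maximal monotone operator in a Hilbert space is applied, up to summable errors, to an arbitrary convex combination of earlier iterates. We determine all memory coefficients for which Lions' weak ergodic theorem holds for every nonsummable sequence of steps. The condition is that the Markov chain defined by the coefficients satisfy the conclusion of the renewal theorem, with a positive limit. For the two-step scheme of Khatibzadeh (2011), this gives an explicit necessary and sufficient condition on the damping parameters in $[0,1]$. If the visiting probabilities of the chain have limits that are eventually bounded away from zero, we also show that, for fixed steps, the ergodic theorem holds for all operators if and only if it holds for rotations of the plane. Finally, for arbitrary damping in $[0,1]$, suitably reweighted averages converge weakly to a zero, provided that one exists and the steps satisfy $\sum\min\{\lambda_n,\lambda_{n+1}\}=+\infty$.

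## 1. Introduction

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $|\cdot|$ are its inner product and norm, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We identify an operator $A$ in $H$ with its graph. It is monotone when $(y-y',x-x')\ge0$ for all $[x,y],[x',y']\in A$, and maximal monotone when, in addition, it has no proper monotone extension. In that case the resolvents $J_\lambda=(I+\lambda A)^{-1}$ are nonexpansive maps on $H$, and $q\in A^{-1}(0)$ if and only if $(y,x-q)\ge0$ for all $[x,y]\in A$. By a *step sequence* we mean a positive sequence $\{\lambda_n\}$ with $\Lambda_N:=\sum_{n=1}^N\lambda_n\to+\infty$.

Discretizing the damped oscillator $u''+\gamma u'+Au\ni0$ leads to two-step proximal methods. The inertial method of Alvarez and Attouch [1] extrapolates the last two iterates; its inexact versions are studied in [2, 3]. Khatibzadeh [4] derived the interpolating scheme

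$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big),\qquad 0\le\alpha_n\le1,\tag{1.1}$$

and considered the averages

$$w_N=\frac1{\Lambda_N}\sum_{n=1}^N\lambda_nu_n .$$

For $\alpha_n=0$, (1.1) is the proximal point algorithm [5, 6], and Lions [7] proved that $w_N$ converges weakly to a zero of $A$ whenever one exists. By [4, Theorem 2.2], if $\alpha_n$ decreases to $0$ and $\alpha_n/\lambda_n\to0$, then $w_N$ converges weakly to a zero of $A$ exactly when $\{u_n\}$ is bounded.

We find the exact range of validity of this theorem within the much larger class of iterations

$$u_n=J_{\lambda_n}\Big(\sum_{k=0}^{n-1}p_{nk}u_k+e_n\Big),\quad n\ge1,\qquad \sum_{n=1}^{\infty}|e_n|<+\infty.\tag{1.2}$$

The *memory* $P=(p_{nk})$ is any array with $p_{nk}\ge0$ and $\sum_{k<n}p_{nk}=1$. A solution is *exact* if all $e_n$ vanish. Scheme (1.1) corresponds to $p_{10}=1$, $p_{n+1,n}=1-\alpha_n$ and $p_{n+1,n-1}=\alpha_n$, with $e_1=\alpha_0(u_{-1}-u_0)$. Extrapolation, which needs negative coefficients, is not treated here.

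Iterations with memory go back to Mann [8]. The closest general results known to us are those of Combettes and Pennanen [9] and Combettes and Glaudin [10]. They concern convergence of the iterates themselves, which can fail for small steps even without memory. Baillon and Clément [11] proved ergodic theorems for related Volterra equations in continuous time.

We say that $(P,\{\lambda_n\})$ has *property* (L) if, for every $H$, every maximal monotone $A$ and every solution of (1.2), $w_N$ converges weakly to an element of $A^{-1}(0)$ if and only if $\{u_n\}$ is bounded.

Consider the Markov chain that jumps from $n$ to $k<n$ with probability $p_{nk}$ and stops at $0$. Let $G(n,k)$ be the probability that it visits $k$ when started at $n$. Our main result, Theorem 2.4, states that (L) holds for every step sequence if and only if

$$\lim_{k\to\infty}\ \lim_{n\to\infty}G(n,k)\quad\text{exists and is positive.}\tag{1.3}$$

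For (1.1), this condition holds whenever $\alpha_n\to\alpha<1$. For monotone $\{\alpha_n\}$ it is equivalent to $\sum(1-\alpha_n)=+\infty$. We also use the weaker condition

$$\pi_k:=\lim_{n\to\infty}G(n,k)\ \text{ exists for every }k,\qquad\liminf_{k\to\infty}\pi_k>0.\tag{1.4}$$

Under (1.4), Theorem 2.7 characterizes (L) for a given step sequence by scalar linear recursions. Theorem 2.10 provides convergent averages in cases where even (1.4) fails.

Several ideas are borrowed. The weights $\pi_k$ are a form of Kolmogorov's absolute probabilities [12], and random walks were used to analyze Mann iterations in [13]. Lemma 2.1(ii) is close to the concentration property used in [9, 10]. Uniqueness of weak cluster points follows the argument of Opial and Passty [14, 15]. The use of a compact commuting operator to find eigenvectors comes from the theory of weak mixing [16].

For any sequence $\{f_n\}$ we write $\bar f_n=\sum_{k<n}p_{nk}f_k$. For a solution of (1.2) we put

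$$a_n=\frac{\bar u_n+e_n-u_n}{\lambda_n}\in Au_n,\qquad d_n=\sum_{k<n}p_{nk}|u_k-u_n|^2 .$$

A *limit row* is a pointwise limit $\{\pi_k\}$ of $G(n_j,\cdot)$ along some sequence $n_j\to\infty$.

## 2. Main Results

We begin with two lemmas that hold for every memory.

**Lemma 2.1.** *Let $\{f_n\}_{n\ge0}$ be a scalar or $H$-valued sequence.*

(i) *We have $f_n=f_0+\sum_{k=1}^nG(n,k)(f_k-\bar f_k)$.*

(ii) *If $\lim_nG(n,k)$ exists for every $k$ and $\sum|f_k-\bar f_k|<+\infty$, then $\{f_n\}$ converges.*

(iii) *For every limit row and every $N$, $\big|\sum_{k=1}^N\pi_k(f_k-\bar f_k)\big|\le2\sup_k|f_k|$.*

*Proof.* We have $G(k,k)=1$, $G(n,k)=0$ for $n<k$, and $G(n,k)=\sum_{m<n}p_{nm}G(m,k)$ for $n>k$. This gives (i) by induction, and (ii) follows by dominated convergence.

Decomposing according to the state visited just before $k$, we get $G(n,k)=\sum_{k<m\le n}G(n,m)p_{mk}$ for $k<n$. Hence

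$$\nu_k:=\pi_k-\sum_{k<m\le N}\pi_mp_{mk}\ge0,\qquad0\le k\le N.$$

Since $\pi_0=1$, the sum in (iii) equals $\sum_{k=0}^N\nu_kf_k-f_0$. The choice $f\equiv1$ shows that $\sum\nu_k=1$, and (iii) follows. □

Given a limit row, set

$$t_N=\sum_{n=1}^N\pi_n\lambda_n,\qquad v_N=\frac1{t_N}\sum_{n=1}^N\pi_n\lambda_nu_n .$$

**Lemma 2.2.** *Suppose that $t_N\to+\infty$. A solution of (1.2) is bounded if and only if $A^{-1}(0)\neq\emptyset$. In that case every weak cluster point of $\{v_N\}$ belongs to $A^{-1}(0)$, and for each $x\in A^{-1}(0)$,*

$$\sum_{n=1}^\infty\pi_nd_n<+\infty,\qquad\sum_{n=1}^\infty\pi_n\lambda_n(a_n,u_n-x)<+\infty.\tag{2.1}$$

*Proof.* If $0\in Ax$, then $|u_n-x|\le\max_{k<n}|u_k-x|+|e_n|$, so $\{u_n\}$ is bounded. Conversely, let $\{u_n\}$ be bounded. For $x\in H$ and $f_n=|u_n-x|^2$, expanding the squares gives

$$\bar f_n-f_n=d_n+2\lambda_n(a_n,u_n-x)-2(e_n,u_n-x).\tag{2.2}$$

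By Lemma 2.1(iii),

$$\sup_N\sum_{n=1}^N\pi_n\big[d_n+2\lambda_n(a_n,u_n-x)\big]<+\infty.\tag{2.3}$$

If $[x,y]\in A$, then $(a_n,u_n-x)\ge(y,u_n-x)$, and so $\limsup_N(y,v_N-x)\le0$. Thus every weak cluster point of the bounded sequence $\{v_N\}$ is a zero of $A$. If $0\in Ax$, both terms in the bracket in (2.3) are nonnegative, which gives (2.1). □

Our first ergodic theorem uses the weights $\pi_n\lambda_n$.

**Theorem 2.3.** *Assume (1.4), and let $\{\lambda_n\}$ be a step sequence. A solution of (1.2) is bounded if and only if $A^{-1}(0)\ne\emptyset$. In that case $\lim_n|u_n-x|$ exists for every $x\in A^{-1}(0)$, and $v_N\rightharpoonup p$ for some $p\in A^{-1}(0)$.*

*Proof.* By (1.4), $t_N\to+\infty$, so Lemma 2.2 applies, and (2.1) remains true without the factors $\pi_n$. For a zero $x$, (2.2) and Lemma 2.1(ii) show that $|u_n-x|^2$ converges.

Let $p,q$ be weak cluster points of $\{v_N\}$. Both are zeros, so $(u_n,p-q)$ converges, and therefore $(v_N,p-q)$ converges. This gives $(p,p-q)=(q,p-q)$, that is, $p=q$. □

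We now characterize the memories for which the original averages $w_N$ always converge.

**Theorem 2.4.** *For a memory $P$, the following are equivalent.*

(i) *$(P,\{\lambda_n\})$ has property* (L) *for every step sequence.*

(ii) *For every step sequence, every maximal monotone $A$ in $\mathbb R^2$ with $A^{-1}(0)\neq\emptyset$ and every exact solution of (1.2), $w_N$ converges to a zero of $A$.*

(iii) *Condition (1.3) holds.*

*Proof.* Assume (iii). Since $\pi_n$ has a positive limit,

$$\sum_{n\le N}\Big|\frac{\lambda_n}{\Lambda_N}-\frac{\pi_n\lambda_n}{t_N}\Big|\to0 .$$

Hence $w_N-v_N\to0$ for every bounded solution, and Theorem 2.3 gives (i). Clearly (i) implies (ii).

Now suppose that (iii) fails. We construct a counterexample to (ii). Below, $\delta\in(0,1)$ is small and the constants in $O(\cdot)$ are absolute.

*Case 1: for some $k\ge1$, $G(n,k)$ has no limit as $n\to\infty$.* Define

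$$A(\xi,\eta)=(\xi+s,\ s),\qquad s=\big(\xi+\eta-\tfrac14\big)^+.\tag{2.4}$$

This is the gradient of the convex function $\frac12\xi^2+\frac12s^2$, and $A0=0$. Take $u_0=(1,0)$, and note that $J_1u_0=(\frac9{20},-\frac1{10})$, where $s=\frac1{10}$.

For any steps, the exact solution $u_n=(\xi_n,\eta_n)$ satisfies $|u_n|\le1$ and $|Au_n|\le3$. Let $s_n$ be the value of $s$ at $u_n$. Lemma 2.1(i) gives

$$\eta_n=-\sum_{m=1}^nG(n,m)\lambda_ms_m\le0.\tag{2.5}$$

Also $(1+\lambda_n)\xi_n\le\bar\xi_n\le1$. Consequently,

$$s_n=0\quad\text{whenever }\lambda_n\ge3.\tag{2.6}$$

Choose $k<n_1<n_2<\cdots$ so that $G(n_j,k)$ has two different limits along even and odd $j$. Put $\lambda_k=1$, $\lambda_{n_j}=(j+2)!$, and $\lambda_n=\delta2^{-n}$ for all other $n$. By Lemma 2.1(i), $|u_m-u_0|\le3\delta$ for $m<k$. Hence $u_k=J_1u_0+O(\delta)$ and $s_k=\frac1{10}+O(\delta)$. From (2.5) and (2.6),

$$\eta_n=-\tfrac1{10}G(n,k)+O(\delta)\quad\text{for all }n.$$

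Since $\lambda_{n_j}/\Lambda_{n_j}\to1$, we have $w_{n_j}-u_{n_j}\to0$. For small $\delta$, the second coordinate of $w_N$ therefore has no limit.

*Case 2: all the limits $\pi_k$ exist.* Let $H=\mathbb C$, $Au=iu$ and $u_0=1$. Then $|u_n|\le1$, and $0$ is the only zero of $A$. We shall choose $0=n_0<n_1<\cdots$ such that

$$\sum_{m\le n_{j-1}}|G(n_j,m)-\pi_m|\le2^{-j}.\tag{2.7}$$

Once $n_{j-1}$ is fixed, every sufficiently large $n_j$ satisfies (2.7). Put $\lambda_{n_j}=\mu_j:=\delta/j$, and $\lambda_n=\delta2^{-n}$ for all other $n$. Define

$$\theta_j=\pi_{n_j}\mu_j,\qquad\tau_j=\sum_{l=1}^j\theta_l,\qquad z_j=1-i\sum_{m=1}^{n_j}\pi_m\lambda_mu_m .$$

By Lemma 2.1(i), $u_n=1-i\sum_{m=1}^nG(n,m)\lambda_mu_m$. The steps strictly between $n_{j-1}$ and $n_j$ add up to at most $\delta2^{1-j}$. Thus (2.7) yields $|u_{n_j}-z_{j-1}|\le4\mu_j$, and

$$z_j=z_{j-1}-i\theta_ju_{n_j}+O(\delta2^{-j})=e^{-i\theta_j}z_{j-1}+O(\mu_j^2+\delta2^{-j}).$$

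It follows that $e^{i\tau_j}z_j$ converges to some $\chi=1+O(\delta)$. Fix $\delta$ so small that $\chi\ne0$, whatever the choice of the $n_j$. With $S_J=\sum_{j\le J}\mu_j\to+\infty$, we obtain

$$w_{n_J}=\frac{\chi}{S_J}\sum_{j=1}^J\mu_je^{-i\tau_{j-1}}+o(1).\tag{2.8}$$

Let $a=\liminf\pi_k$ and $b=\limsup\pi_k$. If $a=0$, choose the $n_j$ so that also $\pi_{n_j}\le2^{-j}$. Then $\tau_j$ converges, and (2.8) has a nonzero limit.

Otherwise $0<a<b$, because (iii) fails. Choose $n_j$ inductively so that $\pi_{n_j}$ is within $1/j$ of $a$ if $\cos\tau_{j-1}\ge0$, and within $1/j$ of $b$ if not. The function

$$\psi(t)=\frac{(\cos t)^+}{a}-\frac{(-\cos t)^+}{b}$$

is continuous and periodic, with positive mean value. Since $\theta_j\to0$,

$$\sum_{j=1}^J\mu_j\cos\tau_{j-1}=\sum_{j=1}^J\theta_j\psi(\tau_{j-1})+o(S_J)=\int_0^{\tau_J}\psi(t)\,dt+o(S_J).$$

Moreover $\tau_J\ge(a-o(1))S_J$. By (2.8), $w_N$ does not tend to $0$. □

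After a translation, these counterexamples have $u_0=0$. For the memory of (1.1) they therefore also satisfy the initial condition $u_{-1}=0$ used in [4]. For that scheme the criterion is explicit.

**Corollary 2.5.** *Let $\alpha_n\in[0,1]$. Scheme (1.1) has property* (L) *for every step sequence if and only if $\sum(1-\alpha_n)=+\infty$ and the numbers*

$$\pi_k=1-\alpha_k+\alpha_k\alpha_{k+1}-\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots\tag{2.9}$$

*converge as $k\to\infty$. This forces $\{\alpha_n\}$ to converge. It holds in each of the following cases:*

(a) *$\alpha_n\to\alpha<1$;*

(b) *$\sum(1-\alpha_n)=+\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<+\infty$.*

*Proof.* For $n\ge k\ge1$,

$$G(n+1,k)-G(n,k)=-\alpha_n\big(G(n,k)-G(n-1,k)\big).$$

So the $G(n,k)$ are the partial sums of (2.9). They converge for every $k$ if and only if $\prod_{n\ge k}\alpha_n=0$ for every $k$, that is, if and only if $\sum(1-\alpha_n)=+\infty$.

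In that case $\pi_k+\alpha_k\pi_{k+1}=1$. If $\pi_k$ converges, its limit is thus at least $1/2$, and $\alpha_k$ converges. Theorem 2.4 now gives the equivalence.

Finally, the bounded sequence $y_k=\pi_k-(1+\alpha_k)^{-1}$ satisfies $|y_k|\le\alpha_k(|y_{k+1}|+|\alpha_{k+1}-\alpha_k|)$. Therefore

$$|y_k|\le\sum_{j\ge k}\alpha_k\cdots\alpha_j\,|\alpha_{j+1}-\alpha_j|,$$

and the right side tends to $0$ in both cases (a) and (b). □

Case (a) contains [4, Theorem 2.2], and case (b) allows $\alpha_n=n/(n+1)$. The two conditions $\alpha_n\to1$ and $\sum(1-\alpha_n)=+\infty$ are not sufficient by themselves. Indeed, if $\alpha_n=1$ for odd $n$ and $\alpha_n=n/(n+1)$ for even $n$, then $\pi_k$ alternates between $0$ and $1$.

**Corollary 2.6.** *Let $q_j\ge0$ with $\sum_{j\ge1}q_j=1$. Put $p_{nk}=q_{n-k}$ for $1\le k<n$, and $p_{n0}=\sum_{j\ge n}q_j$. Then* (L) *holds for every step sequence if and only if $\sum jq_j<+\infty$ and $\ell:=\gcd\{j:q_j>0\}$ equals $1$.*

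*Proof.* For $n\ge k\ge1$ we have $G(n,k)=r_{n-k}$, where $r_0=1$ and $r_n=\sum_{j=1}^nq_jr_{n-j}$. Here $r_n=0$ unless $\ell$ divides $n$. The renewal theorem of Erdős, Feller and Pollard [17] states that $r_{n\ell}\to\ell/\sum jq_j$, the limit being $0$ if the series diverges. Apply Theorem 2.4. □

Next we fix the steps. For $\omega\in\mathbb R$ and $k\ge0$, define $G_\omega(n,k)=0$ for $n<k$, $G_\omega(k,k)=1$, and

$$(1+i\omega\lambda_n)\,G_\omega(n,k)=\sum_{m<n}p_{nm}G_\omega(m,k),\qquad n>k.$$

Thus $G_0=G$ and $|G_\omega|\le1$. The sequence $G_\omega(\cdot,k)$ solves (1.2) for the rotation $Au=i\omega u$ of $\mathbb C$, with at most one nonzero error.

**Theorem 2.7.** *Assume (1.4), and let $\{\lambda_n\}$ be a step sequence. Then $(P,\{\lambda_n\})$ has property* (L) *if and only if*

$$\frac1{\Lambda_N}\sum_{n=1}^N\lambda_nG_\omega(n,k)\to0\qquad\text{for all }\omega\ne0\text{ and }k\ge0.\tag{2.10}$$

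*In that case, for every bounded solution, $w_N$ and $v_N$ have the same weak limit.*

*Proof.* Necessity is immediate, since $0$ is the only zero of a rotation. Assume (2.10). Any solution $\{z_n\}$ of (1.2) for $Au=i\omega u$ has the form

$$z_n=G_\omega(n,0)z_0+\sum_{k=1}^nG_\omega(n,k)\frac{e_k}{1+i\omega\lambda_k}.$$

By dominated convergence, its averages with weights $\lambda_n$ tend to $0$ when $\omega\neq0$. We reduce the nonlinear problem to this case.

In view of Theorem 2.3, it suffices to consider a bounded solution $\{u_n\}$. After a translation, $0\in A0$ and $v_N\rightharpoonup0$. Put $M=\sup|u_n|$ and $g_n=(a_n,u_n)\ge0$. By (2.1) and (1.4),

$$\sum d_n<+\infty,\qquad\sum\lambda_ng_n<+\infty.\tag{2.11}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a real sequence $f$, let

$$\|f\|=\limsup_N\frac1{t_N}\sum_{n=1}^N\pi_n\lambda_n|f_n|,\qquad\langle f\rangle=\lim_{N\to\mathcal U}\frac1{t_N}\sum_{n=1}^N\pi_n\lambda_nf_n,$$

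the latter being defined when $\|f\|<+\infty$. Then $\|g\|=0$, and $\langle(u,x)\rangle=0$ for all $x\in H$.

Consider the linear subspace $V=\{x\in H:\|(a,x)\|<+\infty\}$. Define linear operators $C:H\to H$ and $T:V\to H$ by

$$(Cx,x')=\big\langle(u,x)(u,x')\big\rangle,\qquad(Tx,x')=-\big\langle(a,x)(u,x')\big\rangle\qquad(x'\in H).$$

The operator $C$ is symmetric and nonnegative. By Bessel's inequality its trace is at most $M^2$, so it is compact.

*Step 1: $T$ is skew-symmetric.* Let $x,x'\in V$, $f_n=(u_n,x)$ and $f'_n=(u_n,x')$. We have

$$\overline{(ff')}_n-f_nf'_n=f'_n(\bar f_n-f_n)+f_n(\bar f'_n-f'_n)+\sum_{k<n}p_{nk}(f_k-f_n)(f'_k-f'_n).$$

The last sum has modulus at most $d_n|x||x'|$, and $\bar f_n-f_n=\lambda_n(a_n,x)-(e_n,x)$. By Lemma 2.1(iii) and (2.11), the sums

$$\sum_{n=1}^N\pi_n\lambda_n\big[(a_n,x)(u_n,x')+(u_n,x)(a_n,x')\big]$$

are bounded. Hence $(Tx,x')=-(x,Tx')$.

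*Step 2: if $[x,y]\in A$, then $x\in V$ and $|Cy-Tx|\le M(y,x)$.* Monotonicity gives

$$0\le r_n:=(a_n-y,u_n-x)=g_n-(a_n,x)-(y,u_n)+(y,x).$$

The sums $\sum_{n\le N}\pi_n\lambda_na_n$ are bounded by Lemma 2.1(iii), and $v_N\rightharpoonup0$. So the weighted means of the nonnegative sequence $r$ tend to $(y,x)$, that is, $\|r\|=(y,x)$. The displayed identity now shows that $x\in V$. For $x'\in H$,

$$(Cy-Tx,x')=\big\langle[g-r+(y,x)](u,x')\big\rangle=-\big\langle r\,(u,x')\big\rangle,$$

which proves the claim. Applying it to $[u_n,a_n]$, we get $u_n\in V$ and

$$|Ca_n-Tu_n|\le Mg_n,\qquad n\ge1.\tag{2.12}$$

*Step 3: $CV\subset V$ and $TC=CT$ on $V$.* For $x\in V$, Step 1 and (2.12) give

$$|(a_n,Cx)+(u_n,Tx)|=|(Ca_n-Tu_n,x)|\le M|x|\,g_n .$$

Hence $Cx\in V$, and for all $x'\in H$,

$$(TCx,x')=\big\langle(u,Tx)(u,x')\big\rangle=(CTx,x').$$

*Step 4: reduction to rotations.* Let $F$ be the eigenspace of $C$ for an eigenvalue $c>0$, and let $\Pi$ be the orthogonal projection onto $F$. The space $F$ is finite dimensional. It lies in the closed linear span of $\{u_n\}_{n\ge1}$, because $C$ vanishes on the orthogonal complement of that span. Therefore $\Pi V=F$.

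By Steps 1 and 3, $(Q(C)Tx,x')=-(Q(C)x,Tx')$ for all $x,x'\in V$ and every real polynomial $Q$. Since $c$ is an isolated point of the spectrum, $\Pi$ is a norm limit of polynomials in $C$. Thus

$$(\Pi Tx,\Pi x')=-(\Pi x,\Pi Tx'),\qquad x,x'\in V.$$

In particular, $\Pi x=0$ implies $\Pi Tx=0$. So there is a skew-symmetric operator $K$ on $F$ with $\Pi T=cK\Pi$ on $V$. Projecting (2.12) onto $F$, we find

$$|\Pi a_n-K\Pi u_n|\le Mg_n/c .$$

By (2.11), $z_n=\Pi u_n$ therefore solves (1.2) for the operator $K$, with summable errors.

Split $F$ orthogonally into $\ker K$ and planes on which $K$ acts as multiplication by some $i\omega\ne0$. On each plane, the component of $w_N$ tends to $0$ by the first paragraph of the proof. The component of $z_n$ in $\ker K$ converges by Lemma 2.1(ii), and its limit is $0$ because $v_N\rightharpoonup0$. Hence $\Pi w_N\to0$.

Finally, let $x\in\ker C$. By (1.4) and $\Lambda_N\ge t_N$, there is a constant $c_1$ such that

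$$(w_N,x)^2\le\frac1{\Lambda_N}\sum_{n=1}^N\lambda_n(u_n,x)^2\le\frac{c_1}{t_N}\sum_{n=1}^N\pi_n\lambda_n(u_n,x)^2+o(1).$$

Along $\mathcal U$, the right side tends to $c_1(Cx,x)=0$. The kernel and the eigenspaces of $C$ span a dense subspace, and $\{w_N\}$ is bounded. So $w_N\rightharpoonup0$ along $\mathcal U$. As $\mathcal U$ was arbitrary, $w_N\rightharpoonup0$. □

**Corollary 2.8.** *If (1.4) holds and the step sequence satisfies $\sum\lambda_n^2=+\infty$, then $(P,\{\lambda_n\})$ has property* (L).

*Proof.* Let $z_n=G_\omega(n,k)$ with $\omega\ne0$. By Theorem 2.3, $|z_n|$ converges. For $n>k$ we have $\omega^2\lambda_n^2|z_n|^2=|\bar z_n-z_n|^2\le d_n$, and $\sum d_n<+\infty$ by (2.1) and (1.4). Hence $z_n\to0$, and (2.10) holds. □

**Remark 2.9.** The lower bound in (1.4) cannot be omitted from Theorem 2.7, even for (1.1). Let $u_n=J_{\lambda_n}u_{n-1}$ if $n\equiv1,3\pmod6$, and $u_n=J_{\lambda_n}u_{n-2}$ otherwise. Then $\pi_k=1$ for even $k$ and $\pi_k=0$ for odd $k$. Take

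$$\lambda_n=\delta2^{-n}\ \ (n\text{ even}),\qquad\lambda_n=1\ \ (n\equiv3),\qquad\lambda_n=(n+2)!\ \ (n\equiv\pm1).$$

Since $\lambda_n|G_\omega(n,k)|\le1/|\omega|$ for $n>k$, condition (2.10) holds.

Now use the operator (2.4) with $u_0=(1,0)$. The even iterates equal $u_0+O(\delta)$. By (2.6), $\eta_n=O(\delta)$ for $n\equiv1$, and $\eta_n=-\frac1{10}+O(\delta)$ for $n\equiv5$. Along both classes $w_n-u_n\to0$, so $\{w_n\}$ diverges when $\delta$ is small.

Without (1.4) we have no exact criterion for (L) with fixed steps. Convergence can nevertheless be restored by averaging along the paths of the chain.

Let $\mathbb P_n$ be the law of the set $R$ of states visited by the chain started at $n$. It is a probability measure on the compact metrizable space of subsets of $\{0,1,\dots\}$. Fix a weak limit $\mathbb P$ of $\mathbb P_{n_j}$, for some $n_j\to\infty$; such limits always exist. With $R_N=R\cap[1,N]$, put

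$$w_N(R)=\frac{\sum_{k\in R_N}\lambda_ku_k}{\sum_{k\in R_N}\lambda_k},\qquad W_N=\mathbb E\,w_N(R),$$

where $w_N(R)=u_0$ if $R_N=\emptyset$. Thus $W_N$ is a convex combination of $u_0,\dots,u_N$ whose coefficients do not depend on $A$ or on the solution. Without memory, $W_N=w_N$.

**Theorem 2.10.** *Let $P$ be any memory, and assume that $\sum_{k\in R_N}\lambda_k\to+\infty$ almost surely under $\mathbb P$. Then $W_N$ converges weakly to an element of $A^{-1}(0)$ if and only if the solution $\{u_n\}$ of (1.2) is bounded. In that case $w_N(R)$ also converges weakly to a zero of $A$ for almost every $R$.*

*Proof.* The numbers $\pi_k=\mathbb P(k\in R)$ form a limit row with $t_N\to+\infty$. By Lemma 2.2, we need only consider a bounded solution, and then $A$ has a zero $x_0$.

For $k\ge1$, let $k^-=\max(R\cap[0,k-1])$ and

$$\Delta_k=\mathbf 1_{\{k\in R\}}(u_{k^-}-\bar u_k).$$

Let $\mathcal F_k$ be the $\sigma$-field generated by $R\cap(k,\infty)$ and $\max(R\cap[0,k])$. These $\sigma$-fields increase as $k$ decreases, and $\Delta_k$ is $\mathcal F_{k-1}$-measurable.

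On $\{k\in R\}$, the conditional law of $k^-$ given $\mathcal F_k$ is $(p_{km})_{m<k}$. This is the Markov property under $\mathbb P_n$, and it passes to $\mathbb P$ because it can be tested on cylinder sets. Therefore $\mathbb E(\Delta_k\mid\mathcal F_k)=0$ and $\mathbb E|\Delta_k|^2\le\pi_kd_k$. Doob's inequality, applied with decreasing index, gives

$$\mathbb E\max_{m\le l\le N}\Big|\sum_{k=m}^l\Delta_k\Big|^2\le16\sum_{k\ge m}\pi_kd_k .$$

By (2.1), the series $\sum\Delta_k$ converges almost surely. Also by (2.1), $\sum_{k\in R,\,k\ge1}\lambda_k(a_k,u_k-x_0)$ is finite almost surely.

Fix $R$ with these two properties and with $\sum_{k\in R_N}\lambda_k\to+\infty$. For $N\in R$, telescoping gives

$$\sum_{k\in R_N}\lambda_ka_k=u_0-u_N-\sum_{k=1}^N\Delta_k+\sum_{k\in R_N}e_k.\tag{2.13}$$

The right side is bounded. Hence, for every $x\in H$, the sums $\sum_{k\in R_N}\lambda_k(a_k,u_k-x)$ are bounded. As in Lemma 2.2, all weak cluster points of $w_N(R)$ are zeros of $A$.

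If $x$ is a zero, these sums have nonnegative terms and so converge. Thus, for any two zeros $x,x'$, the sums $\sum_{k\in R_N}\lambda_k(a_k,x-x')$ converge. By (2.13), $(u_N,x-x')$ converges as $N\to\infty$ in $R$. As in Theorem 2.3, $w_N(R)$ has only one weak cluster point.

By dominated convergence, $W_N\rightharpoonup q$ for some $q\in H$. For $[x,y]\in A$,

$$(y,x-q)=\mathbb E\lim_N\big(y,x-w_N(R)\big)\ge0,$$

so $q\in A^{-1}(0)$. □

**Corollary 2.11.** *Let $\alpha_n\in[0,1]$ be arbitrary, and suppose that $\sum\min\{\lambda_n,\lambda_{n+1}\}=+\infty$. For a solution of (1.1), with or without summable errors, $W_N$ converges weakly to an element of $A^{-1}(0)$ if and only if $\{u_n\}$ is bounded. In particular, this holds for every monotone step sequence.*

*Proof.* The chain moves by at most two units at each jump, so almost every $R$ meets each pair $\{n,n+1\}$. Hence

$$\sum_{k\in R,\,k\ge1}\lambda_k\ge\frac12\sum_{n=1}^\infty\min\{\lambda_n,\lambda_{n+1}\}=+\infty,$$

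and Theorem 2.10 applies. □

## References

[1] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[2] H. Khatibzadeh and S. Ranjbar, "Inexact inertial proximal algorithm for maximal monotone operators," *Analele Ştiinţifice ale Universităţii Ovidius Constanţa*, vol. 23, no. 2, pp. 133–146, 2015.

[3] B. Djafari Rouhani and M. Rahimi Piranfar, "Nonhomogeneous nonlinear oscillator with damping: asymptotic analysis in continuous and discrete time," *Demonstratio Mathematica*, vol. 52, pp. 274–282, 2019.

[4] H. Khatibzadeh, "Asymptotic behavior of a discrete nonlinear oscillator with damping dynamical system," *Advances in Difference Equations*, vol. 2011, Article ID 867136, 2011.

[5] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

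[6] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[7] P.-L. Lions, "Une méthode itérative de résolution d'une inéquation variationnelle," *Israel Journal of Mathematics*, vol. 31, pp. 204–208, 1978.

[8] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[9] P. L. Combettes and T. Pennanen, "Generalized Mann iterates for constructing fixed points in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 275, pp. 521–536, 2002.

[10] P. L. Combettes and L. E. Glaudin, "Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," *SIAM Journal on Optimization*, vol. 27, pp. 2356–2380, 2017.

[11] J.-B. Baillon and Ph. Clément, "Ergodic theorems for nonlinear Volterra equations in Hilbert space," *Nonlinear Analysis*, vol. 5, pp. 789–801, 1981.

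[12] A. Kolmogoroff, "Zur Theorie der Markoffschen Ketten," *Mathematische Annalen*, vol. 112, pp. 155–160, 1936.

[13] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[14] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[15] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 72, pp. 383–390, 1979.

[16] B. O. Koopman and J. von Neumann, "Dynamical systems of continuous spectra," *Proceedings of the National Academy of Sciences of the USA*, vol. 18, pp. 255–263, 1932.

[17] P. Erdős, W. Feller, and H. Pollard, "A property of power series with positive coefficients," *Bulletin of the American Mathematical Society*, vol. 55, pp. 201–204, 1949.
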